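# Phantom subgroups: the effect of an overlap penalty on a mixture of regressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhong et al. (2023) integrate molecular and imaging data through a finite mixture of regressions in which each subgroup pays for every correlated molecular–imaging pair that it uses. We ask whether this penalty can itself create heterogeneity. It can, even when the model is correctly specified, because a mixture can evade the charge by placing the two members of a pair in different subgroups. In a homogeneous Gaussian population, the penalty cannot asymptotically remove a relevant variable without creating a subgroup. With $m$ correlated pairs it creates at least $2^m$ subgroups on an open set of parameters. In high dimensions we determine the limit of the global maximizer as the sources become redundant. In an intermediate regime, each true subgroup is replaced by a cheapest convex decomposition of its coefficient vector, and the fitted order becomes a Carathéodory number or a chromatic number. In a symmetric design with a stronger penalty, the fitted order is the size of a smallest weighted orthogonal array. Charging for overlap once, on the union of the supports, leads to a criterion with a finite-sample guarantee against spurious subgroups.

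*Key words and phrases:* Data integration; Finite mixture of regressions; Order selection; Orthogonal arrays; Overlap penalty.

## 1. Introduction

Supervised heterogeneity analysis looks for subgroups of subjects in which covariates act differently on an outcome. The standard tool is the finite mixture of regressions (FMR), usually with a sparsity penalty when covariates are numerous (Khalili and Chen, 2007; Städler et al., 2010; Hui et al., 2015). Fitted components that select different variables are commonly read as evidence of different mechanisms.

Covariates from several sources often carry the same information. For a single regression, one response is to penalize the joint selection of correlated variables (Takada et al., 2018). Zhong et al. (2023) develop such a penalty for FMR with molecular and histopathological imaging features. They prove that, for a known number of subgroups, a smoothed version of their objective has a consistent local maximizer. Their penalty is charged within each subgroup, so two correlated variables cost nothing extra if they appear in different subgroups. This raises a question that has no counterpart for a single regression: *will the fit invent subgroups to avoid the penalty, and if so, how many?*

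Existing theory does not suggest such an effect. Penalized likelihood estimates the order of a correctly specified mixture consistently (Keribin, 2000; Gassiat and van Handel, 2013). Khalili et al. (2026) study an overspecified FMR of fixed dimension, with coordinatewise sparsity penalties and a barrier against small weights. They show that every fitted component converges to a true one and inherits its zeros. Spurious components are known to arise when the component densities are misspecified (Cai et al., 2021), and optimal pools of incorrect forecasts can give weight to inferior ones (Geweke and Amisano, 2011). In our setting the model is correct, as is the regression on every subset of the covariates.

We show that the overlap penalty nevertheless produces additional components, which we call phantom subgroups. They have nonvanishing weights and different supports, so they look like real heterogeneity. Beyond inconsistency, we identify their number and their supports. The same analysis gives conditions under which the global maximizer recovers the true model, with the order unknown and the dimension growing exponentially. Finally, we give a modified criterion that is free of the effect.

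## 2. Methods

### 2.1 Model and objective

We observe $n$ independent copies of $(y,W)$, where $W=(X',Z')'$ contains $p$ molecular and $q$ imaging variables. Put $d=p+q$. Throughout, $W\sim N(0,\Sigma)$, where $\Sigma$ is nonsingular with diagonal entries at most 2. Write $\|u\|_\Sigma^2=u'\Sigma u$, and let $|u|$ be the Euclidean norm.

A mixture $G$ is a list of $K$ weights $\mu_k\ge0$ summing to one, and $K$ components
$$(\theta_k,\sigma_k)\in\mathcal T=[-B,B]^d\times[\sigma_-,\sigma_+],\qquad \theta_k=(\alpha_k',\beta_k')'.$$
The constants $B$ and $0<\sigma_-\le\sigma_+$ are fixed. We also regard $G$ as a probability measure on $\mathcal T$. With $\phi_\sigma$ the $N(0,\sigma^2)$ density, let
$$f_G(y\mid w)=\sum_{k=1}^K\mu_k\phi_{\sigma_k}(y-w'\theta_k),\qquad \ell_n(G)=\frac1n\sum_{i=1}^n\log f_G(y_i\mid W_i).$$
The data follow a mixture $G_0$ with density $f_0$, $K_0$ components $(\theta_k^0,\sigma_k^0)$, and weights $\mu_k^0>0$.

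Let $c_{jl}$ be the absolute sample correlation of $X_j$ and $Z_l$, set to zero when it is below a fixed cutoff $\bar c\in(0,1)$. The overlap of a coefficient vector is
$$\Omega(\theta)=\sum_{j,l}c_{jl}\,1(\alpha_j\ne0)\,1(\beta_l\ne0).$$
It depends only on the support $S$ of $\theta$, and we also write $\Omega(S)$. Let $\rho(t)=\int_0^t(\lambda_1-x/\gamma)_+dx$ be the minimax concave penalty (Zhang, 2010), with $\gamma$ fixed. Its maximum is $\lambda=\gamma\lambda_1^2/2$. We study
$$Q(G)=\ell_n(G)-\mathrm{pen}(G)-\lambda_2\sum_{k=1}^K\Omega(\theta_k),\qquad \mathrm{pen}(G)=\lambda K+\sum_{k,j}\rho(|\theta_{kj}|).\tag{2.1}$$

For fixed $K$, maximizing $Q$ is the same as maximizing objective (2.2) of Zhong et al. (2023). We add the term $\lambda K$ to select the order. It penalizes splitting, and under Condition (C1) below it does so more heavily than a charge of order $(\log n)/n$. Let $\hat G$ be any global maximizer over all orders, and let $\hat K$ be its order.

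**Rationale.** Our running example is the *paired design*
$$X_j=U_j+\epsilon V_j,\qquad Z_j=U_j-\epsilon V_j,\qquad j=1,\dots,m.\tag{2.2}$$
Here $m$ is fixed, the $U_j$ and $V_j$ are independent standard normal variables, and any other covariates are independent of them.

Suppose that $m=1$ and $y=(X_1+Z_1)/2+e$. Keeping both variables incurs an overlap charge of about $\lambda_2$. Dropping one, as the penalty intends, loses log-likelihood of order $\epsilon^2$. A third option is to let half of the subjects follow $y=X_1+e$ and half follow $y=Z_1+e$. This has no overlap, and it loses only order $\epsilon^4$ because the two first-order errors cancel. The same cancellation underlies the $n^{-1/4}$ rate in overfitted mixtures (Chen, 1995).

### 2.2 Statistical properties

We write $a\ll b$ for $a/b\to0$. Because $W$ is Gaussian, the law of $y$ given any subvector $W_S$ is again a mixture of $K_0$ regressions. Denote it by $G_0^S$. We use the following conditions.

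**(C1)** $\log(nd)/n\ll\lambda\ll1$.

**(C2)** For every $S$, the components of $G_0^S$ lie in $\mathcal T$.

Condition (C1) puts $\lambda_1$ above the usual noise level. Condition (C2) says that the parameter space is large enough. For example, it holds if each $\|\theta_k^0\|_\Sigma^2+(\sigma_k^0)^2$ is at most $\min\{\sigma_+^2,B^2\lambda_{\min}(\Sigma)\}$.

**Theorem 1.** *Suppose that $K_0=1$, that $d$, $\Sigma$ and $G_0$ do not depend on $n$, and that (C1) holds.*

*(a) Under (C2), for every sequence $\lambda_2\ge0$,*
$$P\{\hat K=1\text{ and }\operatorname{supp}\theta_1^0\not\subset\operatorname{supp}\hat\theta_1\}\to0.$$

*(b) Let $p=q=m$, $B>1$ and $\sigma_-<1<\sigma_+$. For each fixed $\lambda_2>0$, there is a nonempty open set of parameters $(\Sigma,\theta_1^0,\sigma_1^0)$ on which $P(\hat K\ge2^m)\to1$.*

All proofs are in Appendix A. By part (a), whenever the penalty succeeds in keeping two relevant variables apart, it also reports heterogeneity. By part (b), the number of subgroups can be exponential in the number of variables.

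To describe the phantom subgroups, we allow any $K_0$ and a growing $d$, and let some linear combinations of the covariates become nearly degenerate.

**(C3)** The true weights, standard deviations and nonzero coefficients are fixed, and the true supports lie in a fixed finite set $J$. There are a fixed subspace $\mathcal N\subset\mathbb R^J$, a positive sequence $\epsilon\to0$ and a constant $C$ such that
$$\|u\|_\Sigma\le C\epsilon|u|\quad(u\in\mathcal N),\qquad |\Pi u_J|+\epsilon|u_J|\le C\|u\|_\Sigma\quad(u\in\mathbb R^d),$$
where $\Pi$ is the orthogonal projection of $\mathbb R^J$ onto $\mathcal N^\perp$. The pairs $(\Pi\theta_k^0,\sigma_k^0)$ are distinct.

**(C4)** $\lambda_2/\lambda\to\kappa\in[0,\infty)$, and $c_{jl}$ converges in probability to a constant $c^0_{jl}$ for pairs in $J$.

Vectors in $\mathbb R^J$ are extended by zeros. In the paired design, $J$ consists of the $2m$ paired variables and $\mathcal N=\{\alpha+\beta=0\}$, while $c^0_{jl}=1(j=l)$.

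The *fibre* of $\theta$ is $(\theta+\mathcal N)\cap[-B,B]^J$. Its points predict almost as well as $\theta$. Define three classes of finitely supported laws on it:

- $\mathcal M_0(\theta)$ contains all such laws;
- $\mathcal M_1(\theta)$ contains those with mean $\theta$;
- $\mathcal M_2(\theta)$ contains only the point mass at $\theta$.

The *price* of a point $t$ is $\pi(t)=1+\|t\|_0+\kappa\Omega^0(t)$, where $\Omega^0$ uses the weights $c^0_{jl}$. The price of a law is the unweighted sum of the prices of its atoms. Only finitely many prices lie below any bound, so each class has a cheapest member.

**Theorem 2.** *Assume (C1), (C3), (C4) and one of the following regimes, which defines $r$:*
$$r=0:\ \epsilon^2\ll\lambda;\qquad r=1:\ \epsilon^4\ll\lambda\ll\epsilon^2;\qquad r=2:\ \lambda\ll\epsilon^4.$$
*For every $\zeta>0$, with probability tending to one, there are cheapest laws $\nu_k\in\mathcal M_r(\theta_k^0)$ such that $\hat G$ has the same order as*
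$$\sum_{k=1}^{K_0}\mu_k^0\;\nu_k\otimes\delta_{\sigma_k^0}.\tag{2.3}$$
*After relabelling, corresponding components have identical supports, and all their weights, coefficients and standard deviations differ by at most $\zeta$.*

For $r=0$ the penalty works as intended: each subgroup is replaced by a cheapest nearly equivalent regression. For $r=2$, or when $\mathcal N=\{0\}$, the global maximizer recovers the true order and supports. For $r=1$ each subgroup is broken into a cheapest convex decomposition.

Any splitting is due to the overlap term. If $\kappa=0$, a law with mean $\theta$ and several atoms costs at least $2+\|\theta\|_0>\pi(\theta)$, so the fitted order tends to $K_0$ in all three regimes.

Theorem 2 also holds for any number of sources, with $\Omega$ summed over all cross-source pairs. It holds as well for the smoothed objective of Zhong et al. (2023), in which $1(x\ne0)$ is replaced by $1-e^{-x^2/\tau}$, provided that $\tau\to0$.

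### 2.3 A criterion without phantom subgroups

The effect arises because $\Omega(S\cup S')$ can exceed $\Omega(S)+\Omega(S')$. We therefore charge for the union $S(G)$ of the supports:
$$Q^\cup(G)=\ell_n(G)-\lambda K\{1+|S(G)|\}-\lambda_2\Omega(S(G)).\tag{2.4}$$
Selecting variables jointly across components is in the spirit of Hui et al. (2015).

**Theorem 3.** *(a) Assume (C2). There is a constant $C_0$, depending only on $B,\sigma_-,\sigma_+$, with the following property. If $\lambda\ge C_0K_0\log(nd)/n$, then with probability at least $1-n^{-1}-de^{-n/8}$, simultaneously for all $\lambda_2\ge0$, every maximizer of $Q^\cup$ has at most $K_0$ components.*

*(b) In the paired design, assume (C1)–(C3), $0<\alpha^0_{kj}+\beta^0_{kj}\le B$ for all $k$ and $j\le m$, and $\lambda_2\gg\lambda+\epsilon^2$. With probability tending to one, every maximizer of $Q^\cup$ has exactly $K_0$ components and uses exactly one variable from each pair.*

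Part (a) needs no sparsity or minimum signal condition, and it allows $\lambda_2$ to be chosen from the data. Part (b) shows that the modified penalty still removes redundant variables.

## 3. The number of phantom subgroups

We return to objective (2.1). In two cases the cheapest decomposition can be found explicitly.

**Corollary 1.** *Consider the paired design under the assumptions of Theorem 2 with $r=1$. Suppose that $\alpha_{kj}^0,\beta_{kj}^0>0$ and $\alpha_{kj}^0+\beta_{kj}^0\le B$ for $j\le m$, and put $w_{kj}=\alpha_{kj}^0/(\alpha_{kj}^0+\beta_{kj}^0)$. Suppose also that $1,w_{k1},\dots,w_{km}$ are linearly independent over the rationals for each $k$, as holds for almost all coefficients. Then, in probability,*
$$\hat K\to K_0\quad\text{if }\kappa<m,\qquad \hat K\to K_0(m+1)\quad\text{if }\kappa>m.$$

The order thus jumps at $\lambda_2=m\gamma\lambda_1^2/2$, from one component per subgroup to the Carathéodory number $m+1$. For $K_0=m=1$ and $\kappa>1$, the fit reports a molecular subgroup and an imaging subgroup. Their estimated sizes are the relative sizes of the two true coefficients.

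The case $\mathcal N=\mathbb R^J$ describes weak effects: each relevant variable contributes variance of order $\epsilon^2$.

**Corollary 2.** *Under the assumptions of Theorem 2 with $r=1$ and any number of sources, let $K_0=1$, $J=\operatorname{supp}\theta_1^0\ne\emptyset$, $\mathcal N=\mathbb R^J$ and $B\ge|J|\,\|\theta_1^0\|_\infty$. Join two variables in $J$ when $c^0_{jl}>0$, and suppose that $\kappa c^0_{jl}>1$ on every edge. With probability tending to one, $\hat K$ is the chromatic number of this graph, and the fitted supports are the classes of a proper colouring.*

When $\lambda_2$ is much larger than $\lambda$, further splitting occurs. Call a law on $\{-1,1\}^m$ *$r$-wise uniform* if every set of at most $r$ coordinates consists of independent fair signs. Let $A(m,r)$ be the smallest support size of such a law. This is the size of a smallest weighted binary orthogonal array of strength $r$.

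**Theorem 4.** *In the paired design with $p=q=m$ and $\epsilon\to0$, let*
$$y=\tfrac12\sum_{j=1}^m(X_j+Z_j)+e,\qquad e\sim N(0,1).\tag{3.1}$$
*Let $B>1$, and let the variance be known, so that $\sigma_-=\sigma_+=1$. Assume (C1) and, for an integer $r\ge1$,*
$$\epsilon^{2r+2}\ll\lambda\ll\epsilon^{2r},\qquad \lambda_2\gg\lambda+\epsilon^4.$$
*Then $P\{\hat K=A(m,r)\}\to1$.*

*Suppose in addition that $\lambda_2\gg\epsilon^2$. Maximize $Q$ separately for each $K$ up to a fixed $K_{\max}\ge A(m,r)$, and compare these fits by BIC. Then the selected order is at least $A(m,r)$ with probability tending to one.*

Clearly $A(m,1)=2$, and $A(m,r)=2^m$ for $r\ge m$. For fixed $r$, $A(m,r)$ has order $m^{\lfloor r/2\rfloor}$ (Rao, 1947; Alon et al., 1986). With three pairs, the successive regimes report 2, 4 and 8 subgroups in a homogeneous population. Since $\lambda$ normally decreases with $n$, more data produce more phantom subgroups.

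For $r=2$, the limit of $\hat K$ equals $m+1$ if and only if a Hadamard matrix of order $m+1$ exists. This follows from a standard argument. If $\nu$ is pairwise uniform, the matrix with rows $\sqrt{\nu(s)}(1,s')$, for $s$ in the support, has orthonormal columns. If it is square, its rows also have norm one. Then $\nu(s)=1/(m+1)$, and the rows $(1,s')$ form a Hadamard matrix. Conversely, a normalized Hadamard matrix gives such a law.

## 4. Discussion

A penalty that is reasonable for one regression can behave differently in a mixture, because the mixture can distribute a costly support among several cheap ones. For the overlap penalty, the reported subgroups can then describe the correlation structure of the covariates rather than the population.

We make no claim about any particular data analysis. If $\lambda_2$ is tuned over a grid, the chosen value may be too small to cause splitting. Our results also concern global maximizers, so they do not contradict the local theorem of Zhong et al. (2023), and an EM algorithm may stop elsewhere. They do suggest a check: when correlated variables from different sources appear in different subgroups, refit with $\lambda_2=0$ or with (2.4).

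We have assumed centred Gaussian covariates and Gaussian components without intercepts. The exact count in Theorem 4 also uses symmetry and a known variance. The lower bound in Theorem 1(b) needs neither exact symmetry nor a known variance, but we have not determined the exact count in that setting.

## Appendix A

Integrals of densities are over $y$ and the law of $W$. Write $E_0$ for expectation under the truth, $\mathrm{KL}(G)=E_0\log(f_0/f_G)$, and $h^2(G)=\int(\sqrt{f_G}-\sqrt{f_0})^2$. We also apply $\ell_n$ directly to densities, and write $\phi=\phi_1$.

### Preliminary lemmas

Put $L=\log(nd)$ and $\delta=B/\lceil B\sqrt{n/L}\rceil$, and define
$$\mathrm{df}(G)=K+\sum_{k,j}\min(1,|\theta_{kj}|/\delta).$$
Let $\mathcal E$ be the event $\max_jn^{-1}\sum_iW_{ij}^2\le4$. The chi-square Chernoff bound gives $P(\mathcal E^c)\le de^{-n/8}$.

The first lemma combines randomized discretization (Barron et al., 2008) with the affinity bound used for convex models (Li and Barron, 2000; Patilea, 2001).

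**Lemma 1.** *Fix a family of supports that is closed under taking subsets, and let $\mathcal G$ contain the mixtures whose supports all belong to it. Let $f_*>0$ be a conditional density with $E_0(f_G/f_*)\le1$ on $\mathcal G$. Put*
$$H^2(G)=\int\min(1,f_0/f_*)\,(\sqrt{f_G}-\sqrt{f_*})^2.$$
*For $x>0$, on $\mathcal E$ and outside an event of probability at most $e^{-x}$,*
$$\ell_n(G)-\ell_n(f_*)\le-\tfrac12H^2(G)+\{C_1L\,\mathrm{df}(G)+2x\}/n\qquad\text{for all }G\in\mathcal G.$$
*The constant $C_1$ depends only on $B,\sigma_-,\sigma_+$.*

*Proof.* The identity $2\sqrt z=1+z-(\sqrt z-1)^2$ gives $E_0\sqrt{f_G/f_*}\le1-H^2(G)/2$. By Markov's inequality, for fixed $G$, with probability at least $1-e^{-z}$,
$$\ell_n(G)-\ell_n(f_*)\le-H^2(G)+2z/n.\tag{A.1}$$

Call $G$ a grid mixture if its weights are proportional to integers in $\{0,\dots,n\}$, its standard deviations have the form $\sigma_+e^{-i/n}$ with $i$ an integer, and its coefficients lie in $\delta\mathbb Z$. Such a mixture is described by a word of length $\mathrm{df}(G)$. Use one letter for each component's integer weight and standard deviation, and one for each nonzero coefficient's index and value. The alphabet has at most $C(nd)^2$ letters. By a union bound, outside an event of probability $e^{-x}$, (A.1) holds for all grid mixtures in $\mathcal G$ with $z=x+C'L\,\mathrm{df}(G)$.

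Given any $G\in\mathcal G$, form a random grid mixture $\tilde G\in\mathcal G$ as follows. Take weights proportional to $\lceil n\mu_k\rceil$ and round each $\sigma_k$ up. Round the coefficients to neighbouring grid points, independently and without bias. With $\tilde E$ denoting expectation over the rounding,
$$\tilde E\,\mathrm{df}(\tilde G)=\mathrm{df}(G),\qquad \sum_{k,j}\operatorname{Var}(\tilde\theta_{kj})\le\delta^2\mathrm{df}(G)\le L\,\mathrm{df}(G)/n.$$
Also $f_{\tilde G}\ge e^{-2K/n}\sum_k\mu_k\phi_{\sigma_k}(y-w'\tilde\theta_k)$. Jensen's inequality, with the posterior component probabilities under $G$, gives at every $(y,w)$
$$\tilde E\log f_{\tilde G}\ge\log f_G-\frac{2K}n-\frac1{2\sigma_-^2}\sum_{k,j}w_j^2\operatorname{Var}(\tilde\theta_{kj}).$$

Averaging this over the sample shows that $\ell_n(G)\le\tilde E\ell_n(\tilde G)+CL\,\mathrm{df}(G)/n$ on $\mathcal E$. Integrating it against $f_G$ bounds the expected Kullback–Leibler divergence, and hence $\tilde E\int(\sqrt{f_G}-\sqrt{f_{\tilde G}})^2$, by $CL\,\mathrm{df}(G)/n$. The triangle inequality then gives $\tilde EH^2(\tilde G)\ge H^2(G)/2-CL\,\mathrm{df}(G)/n$. Apply (A.1) to $\tilde G$ and take expectations. ∎

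Under (C1), $\delta\asymp\sqrt{L/n}\ll\lambda_1$, and eventually $\rho(t)\ge\lambda_1\min(t,\delta)/2$. Taking $x=L$, we obtain a deterministic $\eta_n\to0$ such that, with probability tending to one,
$$\ell_n(G)-\ell_n(f_*)\le-\tfrac12H^2(G)+\eta_n\mathrm{pen}(G)\qquad\text{for all }G\in\mathcal G.\tag{A.2}$$
With $f_*=f_0$, this holds for all mixtures, and $H=h$.

In the other direction, any nonrandom sequence $G$ satisfies
$$\{\ell_n(G_0)-\ell_n(G)\}_+=O_p\{\mathrm{KL}(G)+1/n\}.\tag{A.3}$$
Indeed, $T=n\{\ell_n(G_0)-\ell_n(G)\}$ has $E_0e^{-T}=1$. Thus $E_0T_-\le1$ and $E_0T_+\le n\mathrm{KL}(G)+1$.

**Lemma 2.** *Let $D$ and $D'$ be random variables bounded in absolute value by $M$, with the same first $r\ge0$ moments. For real $x$ and $0\le\epsilon\le1$,*
$$|\log E\phi(x-\epsilon D)-\log E\phi(x-\epsilon D')|\le C_r\epsilon^{r+1}(1+|x|+M)^{2r+2}.$$

*Proof.* The function $g(\epsilon)=E\phi(x-\epsilon D)$ satisfies $|g^{(j)}|\le C_j(1+|x|+M)^{2j}g$ on $[0,1]$. Hence $|(\log g)^{(r+1)}|\le C_r(1+|x|+M)^{2r+2}$, and likewise for $D'$. The Taylor polynomials of degree $r$ at zero agree. ∎

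We will also use the characteristic function. With $\omega=\|\theta\|_\Sigma^2+\sigma^2$,
$$E_Ge^{i(zy+u'W)}=e^{-\|u\|_\Sigma^2/2}\int\exp(-zu'\Sigma\theta-z^2\omega/2)\,dG.\tag{A.4}$$
Its values under $G$ and $G_0$ differ by at most $2h(G)$. The integral is the Laplace transform of $(\theta,\omega)$ on a set with nonempty interior. Therefore compactly supported mixing laws are identifiable.

**Lemma 3.** *Assume (C3). Let $G_n$ have bounded order and $h(G_n)=o(\epsilon^r)$, where $r\in\{0,1,2\}$. Along a subsequence, the order is constant, $\mu_i\to\mu_i^\infty$, and $\theta_{i,J}\to t_i$. The indices with $\mu_i^\infty>0$ form $K_0$ groups. In group $k$, we have $\omega_i-\omega_k^0\to0$ and $\sum_i\mu_i^\infty\delta_{t_i}=\mu_k^0\nu_k$ for some $\nu_k\in\mathcal M_r(\theta_k^0)$.*

*Proof.* Pass to a subsequence on which the order is constant and $\mu_i$, $\theta_{i,J}$, $\omega_i$ and $\omega_k^0$ converge, allowing $\omega_i\to\infty$. The limits of $(\Pi\theta_k^0,\omega_k^0)$ are finite. They are distinct by (C3), because $\Pi\theta_k^0=\Pi\theta_l^0$ implies $\|\theta_k^0-\theta_l^0\|_\Sigma\to0$.

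For $a\in\mathcal N^\perp$ and $b\in\mathcal N$, let $u=\Sigma^{-1}(a+\epsilon b)$. By (C3),
$$\|u\|_\Sigma=\sup_{v\ne0}(a+\epsilon b)'v_J/\|v\|_\Sigma\le C(|a|+|b|).$$
Hence (A.4) gives, for fixed $z>0$,
$$\int\exp\{-z(a+\epsilon b)'\theta_J-z^2\omega/2\}\,d(G_n-G_0)=o(\epsilon^r).$$
For $0\le j\le r$, take the $j$th finite difference over $0,b,\dots,jb$ and divide by $(z\epsilon)^j$. Since $\theta_J$ is bounded,
$$\int(b'\theta_J)^j\exp(-za'\theta_J-z^2\omega/2)\,d(G_n-G_0)\to0.$$

Components with $\omega_i\to\infty$ vanish in this limit. The remaining exponentials, as functions of $(a,z)$, are linearly independent for distinct values of $(\Pi t,\omega)$. For $j=0$, it follows that the limit of $(\Pi\theta_k^0,\omega_k^0)$ receives total weight $\mu_k^0$. These weights sum to one, which defines the groups and places each $\nu_k$ on the fibre of $\theta_k^0$. For $j=1$, it follows that $\nu_k$ has mean $\theta_k^0$. For $j=2$, it has zero variance in every direction of $\mathcal N$. ∎

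### Proof of Theorem 1

(a) There are finitely many supports, so fix $S\not\supset\operatorname{supp}\theta_1^0$, and let $f_S$ be the density of $G_0^S$. We have
$$\operatorname{Cov}(W_{S^c},y\mid W_S)=\operatorname{Var}(W_{S^c}\mid W_S)\,\theta^0_{1,S^c}\ne0.$$
Thus, for some $j\notin S$, the law of $W_j$ given $(W_S,y)$ is $N(u'W_S+vy,\varsigma^2)$ with $v\ne0$ and $\varsigma>0$. Choose $t\in[-B,B]$ with $0<vt<1$, and put $g=\phi_{\sigma_+}(y-tW_j)$. Factor the joint density of $(W_S,y,W_j)$ in this order and cancel $f_S$. A linear change of variables gives
$$E_0\frac g{f_S}=E\iint\phi_\varsigma(x-u'W_S-vy)\,\phi_{\sigma_+}(y-tx)\,dx\,dy=\frac1{1-vt}>1.$$

By monotone convergence, $\mu^{-1}E_0\log(1-\mu+\mu g/f_S)$ has a positive limit as $\mu\downarrow0$. Fix $\mu$ for which $\Delta=E_0\log(1-\mu+\mu g/f_S)>0$. By (C2), $(1-\mu)f_S+\mu g$ is the density of an admissible mixture $G'$. Its second component uses one variable and has no overlap. The law of large numbers gives
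$$Q(G')\ge\ell_n(f_S)+\Delta-\lambda_2\Omega(S)-o_p(1).$$

Every mixture supported in $S$ satisfies $E_0(f_G/f_S)=1$. By (A.2), with probability tending to one, every one-component $G$ with support $S$ has $Q(G)\le\ell_n(f_S)-\lambda_2\Omega(S)$. Such a $G$ is therefore not a maximizer.

(b) Call a component *pure* if $\alpha_j\beta_j=0$ for every $j$, and call a mixture pure if all its components are. Let $\mathcal P$ be the weakly compact set of all probability laws on the pure components in $\mathcal T$.

Since $|\log f_G|\le C(1+y^2+|w|^2)$, the divergence $\mathrm{KL}(G)$ is jointly continuous in $G\in\mathcal P$ and the true parameters. It is strictly convex in $G$, by identifiability. It therefore has a unique minimizer $G^*\in\mathcal P$, which depends continuously on the true parameters.

For $s\in\{-1,1\}^m$, let $O_s$ contain the pure components with $\alpha_j>1/2$ when $s_j=1$ and $\beta_j>1/2$ when $s_j=-1$. These sets are disjoint and relatively open.

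First take the truth to be (2.2) and (3.1). The pure regression $y=\sum_jX_j+e$ has divergence $m\epsilon^2/2$, so $h(G^*)\to0$ as $\epsilon\to0$. Any weak limit of $G^*$ defines a mixture of regressions on $U$, with coefficients $\alpha+\beta$, that reproduces the true law of $(y,U)$. By identifiability, $\alpha+\beta=\mathbf 1$ almost surely under that limit. Hence $G^*(\bigcup_sO_s)>0$ for small $\epsilon$.

Exchanging $X_j$ and $Z_j$ preserves the truth. By uniqueness, exchanging $\alpha_j$ and $\beta_j$ preserves $G^*$. Therefore $G^*(O_s)>0$ for every $s$.

Fix a sufficiently small $\epsilon$. By continuity, the following statements hold on an open neighbourhood of this truth:

- $G^*(O_s)>0$ for every $s$;
- the regression $y=\sum_jX_j+e$ has divergence below $\bar c\lambda_2$;
- $|\operatorname{corr}(X_j,Z_l)|$ is above $\bar c$ for $j=l$ and below $\bar c$ otherwise.

Take any truth in this neighbourhood. With probability tending to one, pure mixtures have zero overlap, while (A.2) gives $Q(G)\le\ell_n(G_0)-\bar c\lambda_2$ for every other mixture. The second statement then shows that $\hat G$ is pure.

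For each fixed finite pure $G$, we have $\ell_n(\hat G)\ge Q(G)=\ell_n(G)-o_p(1)$, and such $G$ are dense in $\mathcal P$. The uniform law of large numbers holds on $\mathcal P$ by compactness, continuity and the integrable envelope above. Thus $\hat G\to G^*$ weakly in probability. With probability tending to one, $\hat G$ has a component in each of the $2^m$ sets $O_s$. ∎

### Proof of Theorem 2

*Step 1: a competitor.* Let $G^\dagger$ be a fixed mixture of the form (2.3), and let $\pi^*$ be the sum of the prices of its laws $\nu_k$. For $r=2$, $G^\dagger=G_0$.

For $r\le1$, fix $k$ and apply Lemma 2 with
$$x=(y-W'\theta_k^0)/\sigma_k^0,\qquad D=W'(t-\theta_k^0)/(\epsilon\sigma_k^0)\ \text{ for }t\sim\nu_k,\qquad D'=0.$$
This bounds the log-likelihood ratio $T$ of $\nu_k\otimes\delta_{\sigma_k^0}$ to the $k$th true component. By (C3), $x$ and $M=\max_t|D|$ have bounded moments of every order under both laws. With expectation under the true component, their divergence is
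$$E(e^T-1-T)\le\tfrac12E\{T^2(1+e^T)\}=O(\epsilon^{2r+2}).$$

By joint convexity of the divergence, $\mathrm{KL}(G^\dagger)=o(\lambda)$ in every regime. Conditions (C1) and (C4), with (A.3), give
$$Q(\hat G)\ge\ell_n(G_0)-\{\pi^*+o_p(1)\}\lambda.\tag{A.5}$$
Write $\mathrm{Pen}=\ell_n-Q$ for the total penalty. By (A.2),
$$\tfrac12h^2(\hat G)+(1-\eta_n)\mathrm{Pen}(\hat G)\le\{\pi^*+o_p(1)\}\lambda.\tag{A.6}$$

Restrict to events of probability tending to one on which $\mathcal E$ and (A.2) hold and the $o_p(1)$ terms, including those in (C4), are bounded by a deterministic null sequence. It suffices to show that any sequence of data sets in these events has a subsequence satisfying the conclusion.

*Step 2: the components.* By (A.6), $\hat K$ is bounded and $h(\hat G)=O(\sqrt\lambda)=o(\epsilon^r)$. Take the subsequence in Lemma 3, and now let $\nu_k$ denote the laws it provides. A coefficient with a nonzero limit eventually costs $\lambda$, so
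$$\pi^*\ge\limsup\frac{\mathrm{Pen}(\hat G)}\lambda\ge\liminf\frac{\mathrm{Pen}(\hat G)}\lambda\ge\sum_i\pi(t_i)\ge\sum_k\operatorname{price}(\nu_k)\ge\pi^*.$$
Equality holds throughout. Since each point costs at least one, no limiting weight is zero, and no two components in a group have the same limit. Each $\nu_k$ is cheapest. Moreover, the total of $\rho(|\hat\theta_{ij}|)$ over $j\notin\operatorname{supp}t_i$ is $o(\lambda)$. These coefficients are therefore uniformly $o(\lambda_1)$.

*Step 3: exact zeros.* Suppose that one of these coefficients equals $x\ne0$. Let $\psi$ be $\ell_n$ as a function of that coefficient alone. Step 2 and (A.5) give $\psi(x)\ge\ell_n(G_0)-o(\lambda)$. Changing one coefficient leaves $\mathrm{pen}=O(\lambda)$, so (A.2) gives $\sup\psi\le\psi(x)+o(\lambda)$.

Direct differentiation shows that $\psi''\ge-4/\sigma_-^2$ on $\mathcal E$. Thus
$$\psi(x+z)\ge\psi(x)+z\psi'(x)-2z^2/\sigma_-^2.$$
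Taking $z=\pm b\lambda_1$ with $b>0$ arbitrarily small shows that $\psi'(x)=o(\lambda_1)$. Taking $z=-x$ then shows that deleting the coefficient lowers $\ell_n$ by at most $o(\lambda_1)|x|$. Deletion lowers the penalty by at least $\lambda_1|x|/2$, which contradicts maximality.

The supports are therefore eventually those of the $t_i$. In group $k$, this gives $\|\hat\theta_i-\theta_k^0\|_\Sigma\to0$. Since $\omega_i-\omega_k^0\to0$, we also have $\hat\sigma_i\to\sigma_k^0$. ∎

The proof uses three properties of the overlap term. It lies between $0$ and $\Omega$, it is nondecreasing in each $|\theta_j|$, and its lower limit is at least $\Omega^0(t)$ when $\theta_J\to t$. This justifies the two extensions stated after the theorem.

### Proof of Theorem 3

(a) For each $S$, apply Lemma 1 to the mixtures supported in $S$, with $f_*$ the density of $G_0^S$ and $x=(|S|+2)L$. The exceptional probabilities sum to at most $e^{-2L}(1+e^{-L})^d\le1/n$. Outside these events and on $\mathcal E$, every $G$ with $S(G)=S$ satisfies
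$$\ell_n(G)-\ell_n(G_0^S)\le(C_1+4)K(1+|S|)L/n.$$
If $K>K_0$, replace $G$ by $G_0^S$, which is admissible by (C2). The overlap does not increase, and the remaining penalty falls by at least
$$\lambda(K-K_0)(1+|S|)\ge\lambda K(1+|S|)/(2K_0).$$
With $C_0=2C_1+9$, this strictly increases $Q^\cup$.

(b) Replace each $(\alpha_k^0,\beta_k^0)$ by $(\alpha_k^0+\beta_k^0,0)$. The resulting mixture has no overlap and has divergence $O(\epsilon^2)$. Since $\mathrm{pen}(G)\le\lambda K\{1+|S(G)|\}$, (A.2) and (A.3) show that any maximizer $G$ satisfies
$$\tfrac12h^2(G)+\lambda_2\Omega(S(G))=O_p(\lambda+\epsilon^2).$$
Because $c_{jj}\to1$ in probability, $S(G)$ contains no complete pair with probability tending to one. Part (a) bounds the order by $K_0$. Lemma 3 with $r=0$ then gives exactly $K_0$ components, with limits on the true fibres. On these fibres $\alpha_j+\beta_j\ne0$, so one member of each pair is used. ∎

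### Proofs of Corollaries 1 and 2

For Corollary 1, fix a true subgroup and omit its index. Consider a law in $\mathcal M_1(\theta^0)$ with $K$ atoms. Let $M$ count the combinations of an atom and a pair for which both coefficients are nonzero. Every atom uses at least one member of every pair, so the price is
$$K(m+1)+(1+\kappa)M.$$

At least $m-M$ pairs are used singly in every atom. For each such pair, $w_j$ is the total weight of the atoms using $X_j$. These $w_j$, together with 1, lie in the rational span of the $K$ weights. Hence $K\ge m-M+1$.

For $K\le m+1$, the price is therefore at least $(1+\kappa)(m+1)+(m-\kappa)K$. The point mass attains this bound at $K=1$. At $K=m+1$ the bound is $(m+1)^2$. It is attained by drawing $\xi$ uniformly from $[0,1]$ and putting the whole coefficient $\alpha_j^0+\beta_j^0$ on $X_j$ if $\xi\le w_j$, and on $Z_j$ otherwise. Any larger $K$ costs more than $(m+1)^2$. The optimal $K$ is thus 1 for $\kappa<m$ and $m+1$ for $\kappa>m$. Apply Theorem 2.

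For Corollary 2, the supports of a law with mean $\theta_1^0$ must cover $J$. Conversely, every partition $S_1,\dots,S_K$ of $J$ is realized by the uniform law on the vectors $K\theta^0_{1,S_i}$. Removing repeated variables and empty supports lowers the price, so a cheapest cover is a partition.

If a class contains an edge, moving one endpoint to a new class adds 1 to the price and saves more than 1. A cheapest partition is therefore a proper colouring, with price $K+|J|$. Apply Theorem 2. ∎

### Proof of Theorem 4

A pure component has density
$$g_{a,s}=\phi\Big(y-a'U-\epsilon\sum_ja_js_jV_j\Big),\qquad a\in[-B,B]^m,\quad s\in\{-1,1\}^m.$$
Here $s_j$ records which member of pair $j$ is used, with $s_j=1$ if neither is. Put $\bar U=\sum_jU_j$, $e=y-\bar U$ and $F_t=2^{-m}\sum_sg_{t\mathbf 1,s}$.

*Step 1: the best pure mixture.* We show that, for small $\epsilon$, there is $t_\epsilon=1+O(\epsilon^4)$ such that $F=F_{t_\epsilon}$ has divergence $O(\epsilon^4)$ and
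$$E_0(g_{a,s}/F)\le1\quad\text{for all }(a,s),\text{ with equality when }a=t_\epsilon\mathbf 1.\tag{A.7}$$
This is the gradient condition of Lindsay (1983).

Let $x=e-(t-1)\bar U$, and let $E_s$ average over uniform signs. Then
$$T=\log(F_t/f_0)=\tfrac12(e^2-x^2)+\log E_s\exp\{\epsilon tx\,s'V-\tfrac12\epsilon^2t^2(s'V)^2\}.$$
This function is smooth and even in $\epsilon$. For bounded $(t,\epsilon)$, each of its derivatives is bounded by a polynomial in $|e|,|U|,|V|$. Its expansion is
$$T=\tfrac12(e^2-x^2)+\tfrac12\epsilon^2t^2|V|^2(x^2-1)+O(\epsilon^4),$$
with a polynomially bounded remainder. Hence
$$R(t,\epsilon)=-E_0T=\tfrac m2(t-1)^2(1-m\epsilon^2t^2)+\epsilon^4R_1(t,\epsilon),$$
where $R_1$ is smooth. The implicit function theorem gives a smooth even function $t_\epsilon=1+O(\epsilon^4)$ with $\partial_tR(t_\epsilon,\epsilon)=0$. Also $R(t_\epsilon,\epsilon)=O(\epsilon^4)$.

From now on, evaluate $T$ at $t=t_\epsilon$. Let $\Gamma(a,\epsilon)=E_0(g_{a,s}/F)$. Changing measure gives $\Gamma=Ee^{-T}$, where now
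$$e=\xi+(a-\mathbf 1)'U+\epsilon\sum_ja_js_jV_j$$
and $\xi$ is an independent standard normal variable. Sign changes of the $V_j$ show that $\Gamma$ does not depend on $s$ and is even in $\epsilon$.

Jensen's inequality gives, uniformly for bounded $a$,
$$-T\le\tfrac12(x^2-e^2)+\tfrac12\epsilon^2t_\epsilon^2|V|^2\le C\epsilon^2(\xi^2+|U|^2+|V|^2).$$
For small $\epsilon$, we may therefore differentiate under the expectation any number of times. At $\epsilon=0$, we have $E\{|V|^2(e^2-1)\}=m|a-\mathbf 1|^2$. It follows that
$$\Gamma(a,\epsilon)=1-\tfrac m2\epsilon^2|a-\mathbf 1|^2+\epsilon^4\Gamma_1(a,\epsilon),$$
where $\Gamma_1$ is smooth. Thus $\Gamma(\cdot,\epsilon)$ is concave on $[-B,B]^m$ for small $\epsilon$.

Averaging over $s$ gives $\Gamma(t_\epsilon\mathbf 1,\epsilon)=1$. At this point the partial derivatives in $a$ are equal, by permutation symmetry, and their sum is $-\partial_tR(t_\epsilon,\epsilon)=0$. The point is therefore a maximum, which proves (A.7).

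*Step 2: a competitor.* Let $\nu$ be $r$-wise uniform with $A=A(m,r)$ atoms, and let $G_\nu$ have density $\sum_s\nu(s)g_{t_\epsilon\mathbf 1,s}$. Given $V$, the first $r$ moments of $s'V$ are the same under $\nu$ and under the uniform law. By Lemma 2, $T_\nu=\log(f_{G_\nu}/F)$ satisfies $E_0T_\nu^2=O(\epsilon^{2r+2})$.

We have $e^{T_\nu}\le2^m$, and $E_0e^{T_\nu}=1$ by (A.7). Hence
$$0\le-E_0T_\nu=E_0(e^{T_\nu}-1-T_\nu)\le2^mE_0T_\nu^2.$$
Chebyshev's inequality gives
$$\ell_n(G_\nu)-\ell_n(F)=O_p(\epsilon^{2r+2}+\epsilon^{r+1}n^{-1/2})=o_p(\lambda).\tag{A.8}$$

With probability tending to one, $c_{jj}\ge\bar c$ and $c_{jl}=0$ for $j\ne l$. By (A.3) and (A.8), $Q(G_\nu)\ge\ell_n(G_0)-O_p(\epsilon^4+\lambda)$. By (A.2), a mixture that is not pure has $Q\le\ell_n(G_0)-\bar c\lambda_2$. So $\hat G$ is pure with probability tending to one.

By (A.7), we may apply (A.2) to pure mixtures with $f_*=F$. Comparing $\hat G$ with $G_\nu$ gives
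$$\tfrac12H^2(\hat G)+(1-\eta_n)\mathrm{pen}(\hat G)\le\{(m+1)A+o_p(1)\}\lambda.\tag{A.9}$$

*Step 3: counting.* Let $G$ be any sequence of pure mixtures with $H(G)=o(\epsilon^r)$. Since $|T|$ is at most $\epsilon^2$ times a polynomial, the event $\{f_0/F<1/2\}$ has $F$-probability $O(\epsilon^j)$ for every $j$. Applying the Cauchy–Schwarz inequality on its complement gives
$$\int|f_G-F|=2\int(F-f_G)_+\le2P_F(f_0/F<1/2)+4\sqrt2\,H(G)=o(\epsilon^r).$$

Under $g_{a,s}$, the expectation of $\exp\{i(y-\bar U+v'V)\}$ is
$$\exp\Big[-\tfrac12\Big\{1+|a-\mathbf 1|^2+\sum_j(v_j+\epsilon a_js_j)^2\Big\}\Big].$$
Its averages under $G$ and under the mixing law of $F$ differ by $o(\epsilon^r)$. Taking $v=0$ shows that $a\to\mathbf 1$ in $G$-probability.

Now fix $I\subset\{1,\dots,m\}$ with $1\le|I|\le r$. Multiply by $\prod_{j\in I}v_j$ and average over $v\in\{-1,1\}^I$, with the other coordinates zero. The result is zero under $F$, so
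$$\int e^{-(|a-\mathbf 1|^2+\epsilon^2|a|^2)/2}\prod_{j\in I}\sinh(\epsilon a_js_j)\,dG=o(\epsilon^r).$$
Dividing by $\epsilon^{|I|}$ gives $\int\prod_{j\in I}s_j\,dG\to0$. Every limit point of the law of $s$ under $G$ is thus $r$-wise uniform. Consequently, $G$ eventually has at least $A$ components with distinct sign patterns and with all $a_j>1/2$.

By (A.9), this applies to $\hat G$ with probability tending to one. Each of these components contributes $(m+1)\lambda$ to $\mathrm{pen}(\hat G)$. Any further component would add at least $\lambda$, which (A.9) excludes. Therefore $\hat K=A$.

*Step 4: BIC.* Suppose that $\lambda_2\gg\epsilon^2$. For each $K\le K_{\max}$, the mixture of $K$ copies of $g_{\mathbf 1,\mathbf 1}$ has $Q\ge\ell_n(G_0)-O_p(\epsilon^2)$. As in Step 2, all the fixed-order maximizers are pure with probability tending to one.

By (A.8), the fit of order $A$ has $\ell_n\ge\ell_n(F)-O_p(\lambda)$. The BIC charges are $O(n^{-1}\log n)=o(\lambda)$, so the selected fit satisfies the same bound. Its value of $\mathrm{pen}$ is $O(\lambda)$, and (A.2) gives $H^2=O_p(\lambda)=o_p(\epsilon^{2r})$. By Step 3, it has at least $A$ components with probability tending to one. ∎
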